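\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times,enumitem}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\eps}{\epsilon}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\tri}{tri}
\DeclareMathOperator{\st}{st}

\title{The Cost of Depth in Tuning Graph Neural Network Hyperparameters: Sharp Bounds and a Counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The architectural hyperparameters of a graph neural network can be learned from a sample of $m$ problem instances. Du, Huang and Sharma (2025) gave Rademacher complexity bounds for two of them: the self-loop weight of Simplified Graph Convolution (SGC), and the coefficient with which their GCAN architecture interpolates between graph convolution and graph attention. Both bounds grow like $\sqrt L$ in the depth $L$. We show that the first can be made independent of depth, and that the second is too small.

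For SGC with feature dimension $d$ and norm-to-margin ratio $\rho$, we prove the bound $O(\sqrt{(d+\log\rho)/m})$ for all depths and all node degrees, with a matching lower bound. For GCAN on graphs of maximum degree $r$, we prove the lower bound $\Omega(\sqrt{(d^2+dL)L\log r/m})$. It is linear in $L$, which refutes the published bound, and it is tight for the clipped ReLU. Even with the weights frozen at norm at most $C_U\le1$, learning the one interpolation coefficient to accuracy $\eps$ can take $\Theta(L\log(C_Ur^{1/4})/\eps^2)$ instances. The cause is that the average of the two aggregation rules can amplify a signal by order $r^{1/4}$ per layer, although each rule alone is stable.
\end{abstract}

\section{Introduction}

Graph neural networks (GNNs) are a standard tool for semi-supervised node classification \citep{kipf,velickovic,wu}. Their accuracy depends on how each node aggregates its neighbors, and the best rule varies between domains. One can therefore put a hyperparameter into the aggregation rule and learn it from past instances. Such a hyperparameter is a single number, but it acts in every layer. It is unclear in advance whether deeper networks need more data to tune it.

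Du, Huang and Sharma \citep{du} began the study of this question. For three label propagation families they obtain matching $\Theta(\log n)$ pseudo-dimension bounds, where $n$ is the number of nodes. For two GNN families, SGC and GCAN, they give only upper bounds. Both bounds ask for a number of instances that is linear in the depth.

In this paper we determine how far the two GNN bounds can be improved. The families behave very differently, as Table~\ref{tab} shows.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Family & Bound stated in \citep{du} & This paper\\
\midrule
SGC & $dL\log\frac{C_{dh}}{C_{dl}}+d\log(m\rho)$ & $\Theta(d+\log\rho)$\\[4pt]
GCAN, all parameters & $d^2\big(L\log\frac{rC_U}{C_{dl}+C_U}+\log\frac{mdC_z}{\gamma}\big)$ & $\Omega((d^2+dL)L\log r)$\\[4pt]
GCAN, frozen $U$ and $V=0$ & (same) & $\Theta(L\log(C_Ur^{1/4}))$\\
\bottomrule
\end{tabular}
\caption{An entry $N$ stands for Rademacher complexity $\sqrt{N/m}$. Degrees lie in $[C_{dl},C_{dh}]$. The theorems give the parameter ranges. The lower bound in the second row is tight for the clipped ReLU.}
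\label{tab}
\end{table}

\subsection{Contributions}
\begin{itemize}[leftmargin=*]
\item We remove the depth, the degree bounds and the factor $\log m$ from the SGC bound, and show that the resulting bound is optimal (Theorem~\ref{thm:sgc}). The key is an entropy estimate for powers of the normalized adjacency matrix that holds uniformly over graphs and exponents.
\item We show that the GCAN coefficient alone can require a number of instances linear in the depth, whatever tuning method is used (Theorem~\ref{thm:eta}). This happens once the weight norm exceeds a threshold of order $r^{-1/4}$. Below $r^{-1/4}$ the complexity decays exponentially with depth.
\item When the weights also vary, we construct a shattered set of size quadratic in the depth (Theorem~\ref{thm:full}). This is a counterexample to Theorem~4.3 of \citep{du}. We also prove a corrected upper bound.
\item We show that a geometric interpolation between the same two architectures removes the dependence on depth in the frozen-weight setting (Proposition~\ref{prop:geo}).
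\end{itemize}

\subsection{Related Work}

\paragraph{Generalization in Graph Neural Networks}
The bounds of \citep{du} adapt the covering argument of Garg, Jegelka and Jaakkola \citep{garg}. Recent bounds for deep spectral and convolutional networks \citep{martirosyan,yi} learn weights or filters on top of a fixed graph operator. Here the operator itself is tuned, and its values at different hyperparameters need not commute. Javaloy et al.\ \citep{javaloy} also interpolate between convolution and attention. They do so inside the softmax, so their aggregation stays row-stochastic and does not have the instability that we exploit.

\paragraph{Hyperparameter Selection}
We work in the framework of data-driven algorithm design \citep{gupta}, which has been applied to graph construction \citep{balcansharma} and to neural network hyperparameters \citep{bns}. Recent lower bounds \citep{le,nguyen} show that general guarantees for piecewise polynomial objectives are nearly tight, using objectives designed for the purpose. We know of no earlier lower bound for tuning SGC or GCAN, and of no improvement of the upper bounds of \citep{du} for them.

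\paragraph{Proof Techniques}
Reading the digits of a parameter is the bit-extraction method of Bartlett, Maiorov and Meir \citep{bmm}, sharpened in \citep{bhlm}. Related lower bounds are known for recurrent networks \citep{koiran} and transformers \citep{yang}. Composing triangle waves follows Telgarsky \citep{telgarsky}. Those constructions choose the architecture and its weights freely. We have one shared matrix of norm at most one, undirected unweighted edges and a fixed margin, so both the computation and the amplification must come from the input graph. Our SGC estimate is in the spirit of variation inequalities for powers of an operator \citep{lemerdy} and uses a contour integral that is standard in that theory. There the exponent varies and the operator is fixed, whereas we vary the operator.

\section{Preliminaries}

\paragraph{Notations.}
Logarithms are natural. All implied constants are absolute, and $C$ is a sufficiently large absolute constant. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\be_i$ for the standard basis vectors, and $u_+=\max\{u,0\}$.

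\paragraph{Instances and Losses.}
An instance $X$ consists of an undirected graph on $n$ nodes, features $z_i\in\R^d$ and labels $y_i\in\{\pm1\}$. The graph has a nonnegative adjacency matrix $W$ and a degree matrix $D=\mathrm{diag}(d_i)$ with $d_i>0$. The features are the rows of a matrix $Z$. A network gives node $i$ a score $s_i$, which a sigmoid turns into a probability. For a margin $\gamma\in(0,1/2]$, the loss used in \citep{du} is then
\[
H(X)=\frac1n\sum_{i=1}^n\phi_\gamma(y_is_i),\qquad
\phi_\gamma(u)=\min\big\{1,\ (1-\tanh(u/2)/\gamma)_+\big\}.
\]
The function $\phi_\gamma$ is nonincreasing and $1/\gamma$-Lipschitz. It equals $1$ for $u\le0$ and $0$ for $u\ge3\gamma$.

\paragraph{Complexity Measures.}
For a class $\cH$ of losses and independent uniform signs $\varepsilon_k$, let
\[
\hat R_m(\cH)=\mathbb E_\varepsilon\sup_{H\in\cH}\frac1m\sum_{k=1}^m\varepsilon_kH(X^{(k)}).
\]
We write $R_m(\cH)$ for the supremum of $\hat R_m(\cH)$ over all samples of $m$ admissible instances.

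\begin{definition}
The class $\cH$ \textbf{gap-shatters} $X_1,\dots,X_N$ if for every $b\in\{\pm1\}^N$ there is $H\in\cH$ with $H(X_k)\le1/4$ when $b_k=1$ and $H(X_k)\ge3/4$ when $b_k=-1$.
\end{definition}

The next lemma collects standard facts.

\begin{lemma}\label{lem:tools}
Let $\cH$ take values in $[0,1]$.
\begin{enumerate}[label=(\alph*)]
\item If $\cH$ gap-shatters $N$ instances, then $R_m(\cH)\ge\frac18\min\{1,\sqrt{N/m}\}$.
\item If for each $\eps\in(0,1)$ the class has an $\eps$-cover in the empirical $L_2$ norm of size at most $(2/\eps)^N$, then $\hat R_m(\cH)=O(\sqrt{N/m})$.
\item If the losses are $A$-Lipschitz in a parameter that lies in the unit ball of a $P$-dimensional normed space, then $R_m(\cH)=O(\sqrt{P\log(2+A)/m})$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), assume $N\le m$ and use each instance at least $\lfloor m/N\rfloor$ times. Subtract $1/2$ from all losses, and choose $b_k$ opposite to the sum of the signs on the copies of $X_k$. Khintchine's inequality gives $\hat R_m\ge\frac N{4m}\sqrt{\lfloor m/N\rfloor/2}$. Part (b) is Dudley's entropy integral, and (c) follows from (b) by the volume bound on covers of a ball.
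\end{proof}

\section{The SGC Family and Depth-Free Guarantees}\label{sec:sgc}

For a self-loop weight $\beta\in[0,1]$, let
\[
S_\beta=(D+\beta I)^{-1/2}(W+\beta I)(D+\beta I)^{-1/2}.
\]
The depth-$L$ SGC network \citep{wu} has score vector $S_\beta^LZ\theta$. We assume $\|z_i\|\le C_z$ and $\|\theta\|\le C_\theta$, and put $\rho=C_zC_\theta/\gamma$. Let $\cH^\gamma_{\beta,\theta}$ be the class of losses obtained as $\beta$ and $\theta$ vary. We place no bound on the number of nodes, the edge weights or the degrees.

\begin{theorem}\label{thm:sgc}
For every depth $L\geq1$,
\[
R_m(\cH^\gamma_{\beta,\theta})=O\left(\sqrt{\frac{d+\log(2+\rho)}{m}}\right).
\]
If $\rho\ge100\sqrt d$, then for some depth $L$ we have $R_m(\cH^\gamma_{\beta,\theta})=\Omega(\min\{1,\sqrt{(d+\log\rho)/m}\})$. The term $\log\rho$ is needed even when $\theta$ is fixed.
\end{theorem}

We outline the argument here and give the proof in Appendix~\ref{app:sgc}.

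\paragraph{Upper Bound}
The map $\beta\mapsto S_\beta^L$ is not Lipschitz uniformly in $L$. On a single edge of weight one it has the eigenvalue $((\beta-1)/(\beta+1))^L$. We show instead that, when applied to fixed features, it can make only a bounded number of large moves.

\begin{lemma}\label{lem:entropy}
For every graph, depth $L$, matrix $Z$ and $\eps\in(0,1)$, the interval $[0,1]$ can be split into $O(\eps^{-110})$ intervals such that $\|(S_\beta^L-S_{\beta'}^L)Z\|_F\le\eps\|Z\|_F$ whenever $\beta,\beta'$ lie in the same interval.
\end{lemma}

We first write each real resolvent of $S_\beta$ in terms of a bounded number of matrices that are monotone in $\beta$. This proves the statement for resolvents. The three-lines theorem carries it to complex resolvents, and Cauchy's formula carries it to $S_\beta^L$.

\paragraph{Lower Bound}
On a path with rapidly decreasing edge weights, $\beta$ selects a prefix of the path, and $S_\beta^L$ averages the features over that prefix. We choose the features so that the prefix averages run through all sign patterns.

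\begin{remark}
The lower bound instances also satisfy the stronger assumption $\|Z\|\le C_z$ of \citep{du}. They use a large depth and small edge weights. Theorem~\ref{thm:sgc} is thus optimal among bounds that are uniform in the depth and the degrees.
\end{remark}

\section{The GCAN Family and Lower Bounds}\label{sec:gcan}

GCAN \citep{du} starts from $h_i^0=z_i$ and computes, for $\ell=1,\dots,L$,
\[
h_i^\ell=\sigma\Big(\sum_{j\in\mathcal N_i}A^\ell_{ij}\,Uh_j^{\ell-1}\Big),\qquad
A_{ij}^\ell=\eta\,e^\ell_{ij}+\frac{1-\eta}{\sqrt{d_id_j}}.
\]
Here $\mathcal N_i$ is the set of neighbors of $i$, and $(e_{ij}^\ell)_{j\in\mathcal N_i}$ is the softmax of the logits $\sigma(V^\ell[Uh_i^{\ell-1},Uh_j^{\ell-1}])$. The score $s_i$ is the first coordinate of $h_i^L$. As in Theorem~4.3 of \citep{du}, the matrix $U\in\R^{d\times d}$ is shared between layers, and each layer has its own $V^\ell\in\R^{1\times2d}$. The value $\eta=0$ gives a graph convolutional network (GCN), and $\eta=1$ gives a graph attention network (GAT).

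In this section graphs are simple and unweighted, with degrees in $[1,r]$ for some $r\ge2$. We assume
\[
\|z_i\|\le1,\qquad\|V^\ell\|\le1,\qquad\|U\|_F\le C_U\le1,\qquad\text{and put}\quad\Lambda=C_Ur^{1/4}.
\]
The activation $\sigma$ is the ReLU $u_+$ or the clipped ReLU $\min\{u_+,1\}$. In the clipped case we assume $\gamma\le C_U/36$. We study two loss classes. In $\cH^\gamma_{\eta,U,V}$ all parameters vary; this is the class treated in the proof in \citep{du}. In its subclass $\cH^\gamma_\eta[U]$ only $\eta\in[0,1]$ varies, while $U$ is fixed and every $V^\ell$ is zero.

\subsection{Instability of the Interpolation}

Take a star with $r$ leaves and uniform attention. A signal that goes from the center to the leaves and back is multiplied by
\[
\big(\eta+(1-\eta)r^{-1/2}\big)\big(\eta+(1-\eta)r^{1/2}\big)=1+\eta(1-\eta)\big(r^{1/4}-r^{-1/4}\big)^2 .
\]
This equals $1$ for GCN and for GAT, but it is of order $\sqrt r$ at $\eta=1/2$. The signal leaves the center through the attention term and returns through the convolution term. Growth faster than $r^{1/4}$ per layer is impossible.

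\begin{proposition}\label{prop:stable}
We have $R_m(\cH^\gamma_{\eta,U,V})\le r^{1/4}\Lambda^L/\gamma$. The subclass with $\eta\in\{0,1\}$ has Rademacher complexity at most $\sqrt r\,C_U^L/\gamma$.
\end{proposition}

\subsection{Rademacher Complexity Bounds}

By Proposition~\ref{prop:stable}, the complexity vanishes with depth when $\Lambda<1$. Once $\Lambda$ exceeds a constant, the coefficient $\eta$ alone becomes expensive to learn.

\begin{theorem}\label{thm:eta}
Let $\Lambda\ge2^{13}$, $d\ge4$ and $L\ge C\log(r/\gamma)$. Then
\[
\sup_{\|U\|_F\le C_U}R_m(\cH_\eta^\gamma[U])=\Theta\left(\min\Big\{1,\sqrt{\frac{L\log\Lambda}{m}}\Big\}\right).
\]
Moreover, there is a matrix $U$ with the following property for every $\eps\le1/100$. Any method that, for every distribution of instances, returns with probability $0.99$ a value of $\eta$ whose expected loss is within $\eps$ of the best needs $\Omega(L\log\Lambda/\eps^2)$ instances.
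\end{theorem}

Letting the weights vary costs a second factor of $L$.

\begin{theorem}\label{thm:full}
Let $C_U\in[1/2,1]$, $\Lambda\ge2^{13}$, $6\le d\le r$ and $L\ge C\log(r/\gamma)$. Then
\[
R_m(\cH^\gamma_{\eta,U,V})=\Omega\left(\min\Big\{1,\sqrt{\frac{(d^2+dL)\,L\log r}{m}}\Big\}\right).
\]
For the clipped ReLU a matching upper bound holds. For the ReLU, $R_m(\cH^\gamma_{\eta,U,V})=O(\sqrt{(d^2+dL)L^2\log r/m})$.
\end{theorem}

The two theorems share one construction. The proofs are in Appendix~\ref{app:gcan}.

\paragraph{Upper Bound}
We track perturbations in the norm $\max_id_i^{-1/4}\|h_i\|$, which lies halfway between the natural norms for GCN and GAT. We then cover all parameters, including the attention vectors.

\paragraph{Lower Bound}
Each instance is a layered graph in three parts. A \emph{probe} turns one scalar parameter into the ratio $\xi$ of two signals. A \emph{decoder} computes a triangle wave of $3^j\xi$. These parts use a small fraction of the layers and shrink the signal exponentially. An \emph{amplifier} then alternates between degrees $r$ and $2$ to restore the signal, and spreads it to most of the nodes.

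\begin{lemma}\label{lem:shatter}
Let $\Lambda\ge2^{13}$, $L\ge C\log r$ and $B=L\log\Lambda$.
\begin{enumerate}[label=(\alph*)]
\item If $d\ge4$, then $\cH^\gamma_\eta[U]$ gap-shatters $\Omega(B)$ instances for some $U$.
\item If $6\le d\le r$, then $\cH^\gamma_{\eta,U,V}$ gap-shatters $\Omega((d^2+dB/\log r)B)$ instances.
\end{enumerate}
Each instance has at most $20Lr^2$ nodes.
\end{lemma}

\begin{remark}[The counterexample]
Fix $d=6$, $C_U=1$, $r=2^{52}$ and $\gamma=1/36$. Theorem~4.3 of \citep{du} asserts that $\hat R_m=O(\sqrt{(L+\log m)/m})$, which tends to $0$ when $m=\Theta(L^2)$. But on the $m=\Theta(L^2)$ instances of Lemma~\ref{lem:shatter}(b) we have $\hat R_m\ge1/4$. The complexity also stays bounded below in expectation on $m$ independent uniform draws from these instances, since a constant fraction of them appear exactly once.

The gap in the proof in \citep{du} is the following. The change in an attention weight is bounded there by $1$. This produces a term, called $k_1$, that does not vanish as the two parameter settings approach each other. The term is dropped in the covering lemma, and the vectors $V^\ell$ are never covered.
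\end{remark}

\begin{remark}
At $C_U=1/2$ the GCN and GAT classes have complexity at most $\sqrt r\,2^{-L}/\gamma$, while their interpolation gap-shatters $\Omega(L^2)$ instances. Lemma~\ref{lem:shatter} also holds for the $0$-$1$ loss of the rule that predicts $+1$ exactly when $s_i>0$. For fixed $r$ and growing depth, the single hyperparameter $\eta$ therefore has pseudo-dimension $\Omega(n)$, compared with $\Theta(\log n)$ for the label propagation families of \citep{du}.
\end{remark}

\subsection{A Stable Interpolation}

Replace $A_{ij}^\ell$ by the geometric mean $(e_{ij}^\ell)^\eta(d_id_j)^{-(1-\eta)/2}$. The endpoints are still GCN and GAT. With uniform attention the aggregation matrix is $D^{-\delta}WD^{\delta-1}$ with $\delta=(1+\eta)/2$, which is the normalization used for label propagation in the family $\mathcal F_\delta$ of \citep{du}.

\begin{proposition}\label{prop:geo}
With geometric interpolation and the ReLU, $R_m(\cH_\eta^\gamma[U])=O(\sqrt{\log(r/\gamma)/m})$ for every depth and every $U$ of spectral norm at most $1$.
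\end{proposition}

So the factor $L$ in Theorem~\ref{thm:eta} is due to the way in which the two architectures are mixed.

\section{Conclusion}

Depth adds nothing to the worst-case cost of tuning the self-loop weight of SGC beyond a logarithm of the norm-to-margin ratio. For GCAN, the cost is linear in the depth for the interpolation coefficient alone, and at least quadratic for uniform convergence over all parameters.

Three questions remain. For the unclipped ReLU, the bounds of Theorem~\ref{thm:full} differ by a factor $\sqrt L$. The threshold for $\Lambda$ is located only between $1$ and $2^{13}$, so our examples have very large, though constant, degree. Finally, Proposition~\ref{prop:geo} covers only uniform attention, and it would be useful to extend it to trained attention vectors.

\appendix
\section*{Appendix}

\section{Proofs in Section~\ref{sec:sgc}}\label{app:sgc}

\subsection{Proof of Lemma~\ref{lem:entropy}}

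Assume $\|Z\|_F=1$ and let $\delta\in(0,1/2)$. Since $D\pm W\succeq0$, the spectrum of $S_\beta$ lies in $[-1,1]$. We will use that taking a common refinement of partitions into intervals only adds their numbers of cut points.

\paragraph{Step 1: monotone families.}
Call a family of symmetric matrices $A_\beta$ \emph{monotone} if $0\preceq A_\beta\preceq I$ and $A_\beta$ is monotone in $\beta$ in the semidefinite order. Then one of $\pm(A_\beta-A_{\beta'})$ lies between $0$ and $I$, so
\[
\|(A_\beta-A_{\beta'})Y\|_F^2\le|\langle Y,A_\beta Y\rangle-\langle Y,A_{\beta'}Y\rangle|.
\]
If $\|Y\|_F\le1$, the function $\beta\mapsto\langle Y,A_\beta Y\rangle$ is monotone with values in $[0,1]$. Hence $[0,1]$ splits into $O(\delta^{-2})$ intervals, on each of which $A_\beta Y$ stays within $\delta$ of a fixed matrix of Frobenius norm at most $1$.

Now consider a product of four monotone families and any constant contractions, applied to $Z$. Split $[0,1]$ for the rightmost family. On each interval, replace its output by the fixed matrix, and split again for the next family. Continuing in this way gives $O(\delta^{-8})$ intervals, on each of which the product stays within $4\delta$ of a fixed matrix.

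\paragraph{Step 2: real resolvents.}
For $w>0$ let $G^\pm_{w,\beta}=w((1+w)I\mp S_\beta)^{-1}$. Put
\[
K=(1+w)D\mp W\succeq wD,\qquad\lambda=1+w\mp1\ge w,\qquad\tilde D=D+\beta I,\qquad\tilde K=K+\lambda\beta I.
\]
Then $G^\pm_{w,\beta}=\Gamma\Gamma^\top$ with $\Gamma=\sqrt w\,\tilde D^{1/2}\tilde K^{-1/2}$. Writing $\tilde D^{1/2}=D\tilde D^{-1/2}+\beta\tilde D^{-1/2}$ gives
\[
\Gamma=(D\tilde D^{-1})^{1/2}\big[\sqrt w\,D^{1/2}K^{-1/2}\big](K\tilde K^{-1})^{1/2}
+(\beta\tilde D^{-1})^{1/2}\big[\sqrt{w/\lambda}\,I\big](\lambda\beta\tilde K^{-1})^{1/2}.
\]
The factors in square brackets are contractions that do not depend on $\beta$. Each other factor is a function of $D$ alone or of $K$ alone, with eigenvalues in $[0,1]$ that are monotone in $\beta$. It is therefore a monotone family. So $G^\pm_{w,\beta}$ is a sum of four products as in Step~1.

Since $w/(w+u)$ is $1$-Lipschitz in $\log w$ for every $u\ge0$, so is $G^\pm_{w,\beta}$ in the spectral norm. Take $O(\delta^{-2})$ values of $w$ that form a $\delta$-net of $[\delta/L,1/(\delta L)]$ on the logarithmic scale. Refine the partitions for all these values and both signs. We obtain $O(\delta^{-10})$ intervals such that, for $\beta,\beta'$ in the same interval,
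\begin{equation}\label{eq:real}
\|(G^\pm_{w,\beta}-G^\pm_{w,\beta'})Z\|_F=O(\delta)\qquad\text{whenever }\delta\le Lw\le1/\delta.
\end{equation}

\paragraph{Step 3: complex resolvents.}
Fix such $\beta,\beta'$ and a matrix $Y$ with $\|Y\|_F\le1$. By the spectral theorem there is a signed measure $\tau$ on $[-1,1]$, of total variation at most $2$, with
\[
\int f\,d\tau=\langle Y,(f(S_\beta)-f(S_{\beta'}))Z\rangle\quad\text{for all }f.
\]
Define
\[
\Phi_\pm(w)=\frac{Lw}{(1+Lw)^2}\int\frac{w\,d\tau(x)}{1+w\mp x}.
\]
On the sector $|\arg w|\le11\pi/12$ we have $|w+u|=\Omega(|w|+u)$ for all $u\ge0$. Hence $\Phi_\pm$ is analytic and $O(1)$ there. On the positive axis, $|\Phi_\pm|=O(\delta)$. This follows from \eqref{eq:real} if $\delta\le Lw\le1/\delta$, and otherwise the first factor is at most $\delta$. Hadamard's three-lines theorem, in the variable $\log w$, now gives $|\Phi_\pm(w)|=O(\delta^{1/11})$ for $|\arg w|\le5\pi/6$. Consequently
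\begin{equation}\label{eq:complex}
\Big|\int\frac{d\tau(x)}{1+w\mp x}\Big|=O(L\delta^{1/11})\qquad\text{if }|\arg w|\le\frac{5\pi}6\text{ and }|w|\ge\frac1{4L}.
\end{equation}

\paragraph{Step 4: powers.}
Let $a=1+1/(2L)$ and consider the rhombus with vertices $\pm a$ and $\pm ia/\sqrt3$. Each of its boundary points has the form $\zeta=\pm(1+w)$, where $w$ or its conjugate equals $1/(2L)+u\exp(5\pi i/6)$ with $u\ge0$. Such $w$ satisfy the conditions in \eqref{eq:complex}. At a fraction $t$ of the way along a side, starting from its real vertex, $|\zeta|\le a(1-0.4t)$. So $\oint|\zeta|^L|d\zeta|=O(1/L)$, and Cauchy's formula gives
\[
\Big|\int x^L\,d\tau(x)\Big|=\Big|\frac1{2\pi i}\oint\zeta^L\int\frac{d\tau(x)}{\zeta-x}\,d\zeta\Big|=O(\delta^{1/11}).
\]
Take the supremum over $Y$ and choose $\delta=(\eps/C)^{11}$. \qed

\subsection{Proof of Theorem~\ref{thm:sgc}}

\paragraph{Upper Bound.}
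Let instance $k$ have $n_k$ nodes, and let the measure $Q$ give mass $1/(mn_k)$ to each of them. Form the disjoint union of the $m$ graphs, and multiply the features of instance $k$ by $(mn_k)^{-1/2}$. The resulting feature matrix has Frobenius norm at most $C_z$. Apply Lemma~\ref{lem:entropy} with accuracy $\eps/(2+\rho)$ and pick one point in each interval. For every $\theta$, moving $\beta$ to the point of its interval changes the node losses by at most $\eps$ in $L_2(Q)$.

For fixed $\beta$, the functions $i\mapsto y_is_i$ lie in a vector space of dimension at most $d$. Since $\phi_\gamma$ is monotone, the node losses have pseudo-dimension at most $d$ \citep[Chapter 11]{ab}. By Haussler's theorem \citep{haussler}, a $[0,1]$-valued class of pseudo-dimension at most $d$ has an $\eps$-cover in $L_2(Q)$ of size $(C/\eps)^{2d}$.

Together these give a $2\eps$-cover of the node losses of size $O(((2+\rho)/\eps)^{110}(C/\eps)^{2d})$. By Jensen's inequality it is also a $2\eps$-cover of the instance losses in the empirical $L_2$ norm. Lemma~\ref{lem:tools}(b) gives the bound.

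\paragraph{Lower Bound.}
All labels are $+1$. By Lemma~\ref{lem:tools}(a), it suffices to gap-shatter one set of $d$ instances and one set of $\Omega(\log\rho)$ instances at a common depth.

For the first set, let instance $k$ be a single edge whose ends both have feature $C_z\be_k/\sqrt2$. With $\theta=C_\theta b/\sqrt d$, both scores equal $b_k\rho\gamma/\sqrt{2d}$ at every depth. This has absolute value at least $3\gamma$, as required.

For the second set, let $N$ be the largest integer for which $n=2^{N+2}$ satisfies $4n^{3/2}\le\rho$. Then $N\geq1$ and $N=\Omega(\log\rho)$. For a large integer $\kappa$, take the path on $n$ nodes in which the edge $\{i,i+1\}$ has weight $\kappa^{-2n-2i}$. Set $L=\kappa^{2n}$ and $\beta_j=\kappa^{1-2j}$ for $j\le n$. Let $\Pi_j$ be the orthogonal projection that averages the first $j$ coordinates and fixes the others. We claim that $S_{\beta_j}^L\to\Pi_j$ as $\kappa\to\infty$.

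Indeed, $P=(I+D/\beta_j)^{-1/2}\to I$ and $S_{\beta_j}\to I$, and
\[
L(I-S_{\beta_j})=\sum_{i<n}\kappa^{2j-2i-1}P(\be_i-\be_{i+1})(\be_i-\be_{i+1})^\top P=A+A',
\]
where $A$ collects the terms with $i<j$. We have $\|A'\|\to0$, and $0\preceq A/L\preceq I$ for large $\kappa$. Telescoping gives $\|S_{\beta_j}^L-(I-A/L)^L\|\le\|A'\|\to0$. The kernel of $A$ is $P^{-1}\mathrm{range}(\Pi_j)$, and its $j-1$ nonzero eigenvalues tend to infinity. Hence $(I-A/L)^L\to\Pi_j$, which proves the claim.

Choose a bijection $j\mapsto b(j)$ from the $2^N$ integers in $(3n/4,n]$ to $\{\pm1\}^N$. For instance $k$, define $u\in\R^n$ by its prefix sums: $\sum_{i\le j}u_i$ equals $4\gamma j\,b_k(j)$ if $j>3n/4$ and $0$ otherwise. At most $n/4$ entries are nonzero, each of size at most $8\gamma n$, so $\|u\|\le4\gamma n^{3/2}\le C_zC_\theta$. Take $z_i=u_i\be_1/C_\theta$ and fix $\theta=C_\theta\be_1$. At $\beta_j$, the scores of the first $j$ nodes tend to $4\gamma b_k(j)$. For large $\kappa$ the loss is therefore at most $1/4$ if $b_k(j)=1$ and at least $3/4$ if $b_k(j)=-1$. \qed

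\section{Proofs in Section~\ref{sec:gcan}}\label{app:gcan}

\subsection{Proof of Proposition~\ref{prop:stable}}

For node states $h=(h_i)$, let $\|h\|_*=\max_id_i^{-1/4}\|h_i\|$. For any attention weights,
\[
d_i^{-1/4}\sum_{j\in\mathcal N_i}e_{ij}d_j^{1/4}\le r^{1/4},\qquad
d_i^{-1/4}\sum_{j\in\mathcal N_i}\frac{d_j^{1/4}}{\sqrt{d_id_j}}\le d_i^{1/4}\le r^{1/4}.
\]
So both aggregation matrices, and hence $A^\ell$, have norm at most $r^{1/4}$ with respect to $\|\cdot\|_*$. Since $|\sigma(u)|\le|u|$, we get $\|h^\ell\|_*\le\Lambda^\ell$, and thus
\begin{equation}\label{eq:growth}
\|h_i^\ell\|\le r^{1/4}\Lambda^\ell .
\end{equation}
For $\eta=1$ the aggregation does not increase $\max_i\|h_i\|$, and for $\eta=0$ it does not increase $\max_id_i^{-1/2}\|h_i\|$. In both cases $\|h_i^L\|\le\sqrt r\,C_U^L$. Finally, $|H(X)-1|\le\max_i|s_i|/\gamma$, which gives both claims. \qed

\subsection{Proof of Lemma~\ref{lem:shatter}}

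We describe the construction for (b). For (a), run it with $d=4$, so that $k=0$ below, and pad with zero coordinates. In that case $U$ is fixed, all $V^\ell$ vanish, and $\eta$ is the only free parameter.

The assumptions imply $r\ge2^{52}$ and $L\le B\le\frac14L\log r$. Put $\mu=C_U/4\ge1/r$ and $p=\lfloor r/17\rfloor\ge r/18$. Let $q$ be the largest power of $3$ with $q\le r^{1/3}$. Then $q\ge r^{1/4}$ and $4q^2\le p$. Set
\[
T_1\in\Big\lfloor\frac B{10^4\log r}\Big\rfloor+\{0,1\},\qquad
T_2=\Big\lfloor\frac B{100\log r}\Big\rfloor,\qquad
T_3=\frac{L-1-T_1-3T_2}2,
\]
where $T_1$ is chosen so that $T_3$ is an integer. As $C$ is large, $T_1\ge4$ and $T_3\ge L/3$.

\paragraph{Step 1: the weights.}
Let $k=\lfloor(d-4)/2\rfloor$. Split a state into a \emph{main} part $u\in\R^4$, an \emph{address} $o\in\R^k$ and a \emph{tag} $g\in\R^k$. A leftover coordinate is kept at zero. Define linear maps
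\[
E(x,t)=(x-t,\,-x-t,\,t,\,-t),\qquad F(u)=(u_1-u_2,\ u_3-u_4),
\]
and, with $\nu=\mu/k$ and $M\in[0,1]^{k\times k}$,
\[
U(u,o,g)=\big(\mu EFu,\ 0,\ \nu(Mo+g)\big).
\]
Then $\|U\|_F^2\le12\mu^2+\nu^2(k^2+k)\le C_U^2$.

Let $V^\ell$ equal $v^\ell/k$ on the tag of the neighbor's message $Uh_j^{\ell-1}$, and zero elsewhere. Here $v^\ell\in[0,1]^k$, so $\|V^\ell\|\le1$. We fix $v^1=0$, $v^2=\mathbf 1$ and $v^\ell=0$ for $\ell>T_1$. The \emph{free parameters} are, in this order,
\[
\eta\in[1/3,2/3],\qquad\text{the entries of }M,\qquad\text{the entries of }v^3,\dots,v^{T_1}.
\]
There are $1+k^2+k(T_1-2)$ of them, which in case (b) is $\Omega(d^2+dB/\log r)$. Addresses, tags and attention weights do not depend on the main parts.

\paragraph{Step 2: layered graphs.}
Every node will have a level. Edges join consecutive levels, and only nodes of level $0$ have nonzero features. By induction on $\ell$, a node has $h_i^\ell=0$ as long as $\ell$ is below its level. So at layer $\ell$, a node of level $\ell$ receives nonzero messages only from its \emph{predecessors}, its neighbors of level $\ell-1$. Its other neighbors have logit $0$.

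We follow each node only at the layer equal to its level. Its \emph{value} is $F$ of its main part at that layer. With $\Psi=F\circ\sigma\circ E$, a node $i$ of level $\ell\ge1$ satisfies
\begin{equation}\label{eq:value}
\mathrm{value}(i)=\Psi\Big(\mu\sum_{j\text{ predecessor of }i}A^\ell_{ij}\,\mathrm{value}(j)\Big).
\end{equation}
For the ReLU, $\Psi$ is positively homogeneous and fixes both coordinate axes pointwise. Also
\[
\Psi(x,t)=(\st_t(x),t)\quad\text{for }t\ge0,\qquad\text{where }\st_t(x)=(x-t)_+-(-x-t)_+ .
\]

The nodes of Steps 3 and 4 and the hubs of Step~5 are called \emph{working nodes}. With one exception, stated in Step~3, we raise the degree of each working node to exactly $r$ by attaching leaves at the next level. In Steps 3 and 4 the coefficients in \eqref{eq:value} will sum to at most $1$. Since $\|U\|\le1$, the pre-activations that we follow there have norm at most $1$. So the logits lie in $[0,1]$, clipping is inactive, and we may compute with the ReLU in those two steps.

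\paragraph{Step 3: probes.}
For $1\le\ell\le T_1$, a \emph{fork of length $\ell$} consists of three paths $a_0\dots a_{\ell-1}$, $b_0\dots b_{\ell-1}$ and $c_\ell\dots c_{T_1}$, together with the edges $a_{\ell-1}c_\ell$ and $b_{\ell-1}c_\ell$. Subscripts are levels. Only $a_0$ may have a nonzero address or tag in its feature.

A \emph{probe} consists of four copies of a fork that differ only in their main features. In two copies, $b_0$ has main feature $\be_1/d$ or $\be_2/d$. In the other two, $a_0$ has main feature $\be_3/d$ or $\be_4/d$. All other main features are zero. The aggregation coefficients are the same in the four copies, and every value lies on a coordinate axis. By \eqref{eq:value}, the four copies of $c_{T_1}$ have values
\begin{equation}\label{eq:four}
\alpha(\xi,0),\qquad\alpha(-\xi,0),\qquad\alpha(0,1),\qquad\alpha(0,-1).
\end{equation}
Here $\alpha$ is $\mu^{T_1}/d$ times the product of the coefficients from $a_0$ to $c_{T_1}$. The number $\xi$ is the product of the coefficients from $b_0$ to $c_\ell$, divided by the product from $a_0$ to $c_\ell$. Coefficients after $c_\ell$ cancel in this ratio.

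\begin{lemma}\label{lem:probe}
Every free parameter $\pi$ has a probe with the following properties.
\begin{enumerate}[label=(\roman*)]
\item For all values of the free parameters, $0<\xi\le1$ and $\alpha\ge r^{-2T_1-1}$.
\item The ratio $\xi$ depends only on $\pi$ and on earlier parameters.
\item For any values of the earlier parameters, the range of $\xi$ as $\pi$ varies contains an interval of length $r^{-6T_1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\pi=\eta$, take $\ell=1$ with no address or tag, and attach no leaves to $a_0$, so that it has degree $1$. Attention is uniform. The coefficient of $a_0$ at $c_1$ is $\eta/r+(1-\eta)/\sqrt r$, and all other coefficients along the fork are $1/r$. Hence $\xi=1/(\eta+(1-\eta)\sqrt r)$, whose range is an interval of length at least $1/r$. Also $\alpha\ge(\mu/r)^{T_1}/d\ge r^{-2T_1-1}$.

In the other probes all fork nodes have degree $r$, and each has at most one predecessor with a nonzero logit. If that logit is $x\in[0,1]$, this predecessor has coefficient $\omega_+(x)/r$ and any other predecessor has coefficient $\omega_-(x)/r$, where
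\[
\omega_+(x)=1-\eta+\frac{\eta r\exp(x)}{\exp(x)+r-1},\qquad
\omega_-(x)=1-\eta+\frac{\eta r}{\exp(x)+r-1}.
\]
On $[0,1]$ we have $1/3\le\omega_-\le1\le\omega_+\le3$. Moreover $\omega_-$ is decreasing, and $\omega_+'\ge\eta r(r-1)/(r+2)^2\ge1/4$. Let $x_j$ be the logit given to $a_{j-1}$ at layer $j$. The $b$-path carries no tags, so
\[
\xi=\frac{\omega_-(x_\ell)}{\omega_+(x_1)\cdots\omega_+(x_\ell)}\in(0,1],\qquad
-\frac{\partial\xi}{\partial x_\ell}\ge\frac{3^{-\ell-2}}4\ge r^{-\ell}.
\]
All coefficients from $a_0$ to $c_{T_1}$ are at least $1/r$, which gives (i). It remains to choose $\ell$ and the feature of $a_0$.

For $\pi=v^\ell_i$, use length $\ell$, address $0$ and tag $\be_i/d$. Then for $j\le\ell$,
\[
x_j=v_i^j\cdot\frac{\nu^j}{kd}\prod_{j'<j}\frac{\omega_+(x_{j'})}r .
\]

For $\pi=M_{ii'}$, use length $2$, address $\be_{i'}/d$ and tag $(\be_i-\mathbf 1)/d$. The message of $a_0$ has tag $\frac\nu d(M\be_{i'}+\be_i-\mathbf 1)$. Its $i$th entry is $\nu M_{ii'}/d$, and its other entries are nonpositive. Since $v^1=0$, we have $x_1=0$, and $a_1$ gets the tag $\nu M_{ii'}\be_i/(dr)$. Since $v^2=\mathbf 1$, we get $x_2=M_{ii'}\,\nu^2/(kdr)$.

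In both cases every feature has entries of size at most $1/d$, and so has norm at most $1$. The logits $x_1,\dots,x_{\ell-1}$ depend only on earlier parameters. The logit $x_\ell$ is $\pi$ times a factor that depends only on earlier parameters. Using $\nu\ge r^{-2}$ and $k,d\le r$, this factor is at least $\nu^\ell r^{1-\ell}/(kd)\ge r^{-4\ell}$. So as $\pi$ runs over $[0,1]$, $\xi$ covers an interval of length at least $r^{-5\ell}$. This proves (ii) and (iii).
\end{proof}

\paragraph{Step 4: the decoder.}
Let $\tri$ be the function of period $4$ with $\tri(x)=x$ on $[-1,1]$ and $\tri(x)=2-x$ on $[1,3]$. For an odd positive integer $q'$,
\begin{equation}\label{eq:tri}
\tri(q'\tri(x))=\tri(q'x)\ \text{ for all }x,\qquad
\tri(x)=x+2\sum_{i=1}^{(q'-1)/2}(-1)^i\st_{2i-1}(x)\ \text{ for }|x|\le q'.
\end{equation}
The first identity holds because $\tri(x)$ is congruent to $x$ or $2-x$ modulo $4$. The second follows by comparing slopes.

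After level $T_1$ attention is uniform, so every coefficient between two working nodes equals $1/r$, whatever $\eta$ is. By \eqref{eq:value}, a working node applies $\Psi$ to the sum of its predecessors' values, up to a factor $\mu/r$ that is common to its level. We suppress the common factors. Given four nodes with values $(\pm\xi,0),(0,\pm1)$, where $|\xi|\le1$, and an odd $q'\le q$, one \emph{round} adds three levels.
\begin{enumerate}
\item The first level has $q^2$ copies of each of the four values. A copy is a node with one predecessor.
\item The second level has $q^2$ copies of each of $(0,\pm1)$. For each sign, and for $t=0$ and each odd $t$ with $1\le t\le q'-2$, it also has two nodes joined to $q'$ copies of $(\pm\xi,0)$ and to $t$ copies of $(0,1)$. These have value $(\pm\st_t(q'\xi),t)$.
\item The third level has four nodes. The first is joined to one node of value $(q'\xi,0)$, to both nodes of value $((-1)^i\st_{2i-1}(q'\xi),2i-1)$ for each $i\le(q'-1)/2$, and to $(q'-1)^2/2$ copies of $(0,-1)$. The second coordinates cancel, and by \eqref{eq:tri} its value is $(\tri(q'\xi),0)$. The second node is built with the signs of the first coordinates reversed. The other two copy $(0,\pm1)$.
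\end{enumerate}
Each level has at most $4q^2\le p$ working nodes, so no degree exceeds $r$. A round turns \eqref{eq:four} into the same pattern with $\tri(q'\xi)$ in place of $\xi$.

Let $j\geq0$ satisfy $3^j\le q^{T_2}$, and write $3^j$ as a product of $T_2$ powers of $3$, each at most $q$. After the corresponding $T_2$ rounds we have two nodes of level $T_1+3T_2$ with values
\begin{equation}\label{eq:decoded}
\alpha'(\pm\tri(3^j\xi),0),\qquad
\alpha'=\alpha(\mu/r)^{3T_2}\ge r^{-2T_1-6T_2-1}\ge3\exp(-B/10).
\end{equation}

\paragraph{Step 5: the amplifier.}
Fix a sign $y$, and let the first \emph{hub} be the node in \eqref{eq:decoded} with that sign. Grow a tree of hubs from it for $T_3$ generations. Each hub is linked to each of its children by $p$ internally disjoint paths of length two, whose middle nodes have degree $2$. Let $J$ be the least integer with $16^J\ge Lr$; then $J\le T_3$. In the first $T_3-J$ generations each hub has one child, and in the last $J$ it has $16$. A hub has at most $17p\le r$ neighbors before leaves are attached. The last hubs have level $L-1$. Their leaves have level $L$ and are the \emph{output nodes}.

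All values in the amplifier have the form $(x,0)$, and $\Psi(x,0)=(\sigma(x)-\sigma(-x),0)$ for both activations. So the sign of $x$ is preserved. If the first hub has $x\le0$, every output node has score $0$.

Now let a hub have value $(x,0)$ with $x>0$, and let $\bar\sigma=\sup\sigma\in\{1,\infty\}$. A middle node gives this hub a coefficient of at least $\eta/2\ge1/6$, so its value is at least $\mu x/6$. A child hub gives each of its $p$ middle nodes a coefficient of at least $(1-\eta)/\sqrt{2r}\ge1/(3\sqrt{2r})$. Since
\[
\frac{\mu^2p}{18\sqrt{2r}}\ge\frac{C_U^2\sqrt r}{16\cdot18^2\sqrt2}\ge\frac{\Lambda^2}{2^{13}}\ge\Lambda,
\]
the child has value at least $\min\{\bar\sigma,\Lambda x\}$.

Suppose that $y\tri(3^j\xi)\ge1/3$. By \eqref{eq:decoded} the first hub has value at least $\exp(-B/10)$. Since $\Lambda^{T_3}\ge\exp(B/3)$ and $\exp(B/5)\ge r$, the last hubs have value at least $\min\{\bar\sigma,r\}$. An output node gives its hub a coefficient of at least $\eta\ge1/3$. Its score is therefore at least $C_U\min\{\bar\sigma,r\}/12\ge3\gamma$.

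\paragraph{Step 6: sizes and labels.}
There are $n_{\rm out}=16^J(r-p)\ge\frac{16}{17}16^Jr$ output nodes. The working nodes before the branching, with their neighbors, number at most $Lp(r+1)\le16^Jr/16$. The branching hubs, with their neighbors, number at most $16^J(r+1)/15$. Adding the $16^J$ last hubs, there are at most $16^Jr/7$ other nodes in total. Add a disjoint path with zero features to bring this number to exactly $n_{\rm out}/4$. Then $n=\frac54n_{\rm out}\le20Lr^2$.

Label the output nodes $+1$ and all others $-1$. Scores are nonnegative, so the latter always have margin loss $1$. Call this instance $X_{\pi,j,y}$, where $\pi$ names the probe, and write $\xi_\pi$ for its ratio. We have shown that $H(X_{\pi,j,y})\ge1/5$ always, and that
\begin{equation}\label{eq:loss}
H(X_{\pi,j,y})=\begin{cases}1/5&\text{if }y\tri(3^j\xi_\pi)\ge1/3,\\ 1&\text{if }y\tri(3^j\xi_\pi)\le0.\end{cases}
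\end{equation}
In these two cases the $0$-$1$ loss is at most $1/5$ and at least $4/5$, respectively.

\paragraph{Step 7: shattering.}
Let $\cJ$ be the set of integers $j$ with $4r^{6T_1}\le3^j\le q^{T_2}$. We have $\log q^{T_2}\ge B/400-\log r$ and $\log(4r^{6T_1})\le6B/10^4+7\log r$. Since $B\ge C\log r$, it follows that $|\cJ|\ge B/1000$.

Take any interval of length $r^{-6T_1}$ and any signs $(y_j)_{j\in\cJ}$. We claim that the interval contains a point $\xi$ with $y_j\tri(3^j\xi)\ge1/3$ for all $j\in\cJ$. For the least $j\in\cJ$, the map $\xi\mapsto\tri(3^j\xi)$ sends the interval onto $[-1,1]$. Suppose that it sends some set onto $[-1,1]$, and keep only the points of that set where $y_j\tri(3^j\xi)\ge1/3$. The map $x\mapsto\tri(3x)$ sends both $[1/3,1]$ and $[-1,-1/3]$ onto $[-1,1]$. By \eqref{eq:tri}, $\xi\mapsto\tri(3^{j+1}\xi)$ therefore sends the remaining set onto $[-1,1]$. The claim follows by induction.

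Now let signs $y_{\pi,j}$ be given for all free parameters $\pi$ and all $j\in\cJ$. Choose the free parameters in order. By Lemma~\ref{lem:probe}(iii) and the claim, we can choose $\pi$ so that $y_{\pi,j}\tri(3^j\xi_\pi)\ge1/3$ for all $j\in\cJ$. By Lemma~\ref{lem:probe}(ii), later choices do not change $\xi_\pi$. By \eqref{eq:loss}, the instances $X_{\pi,j,+1}$ are gap-shattered. Their number is $|\cJ|$ times the number of free parameters. \qed

\subsection{Proofs of Theorems~\ref{thm:eta} and~\ref{thm:full}}

\paragraph{Upper Bound.}
Let $C_h\geq1$ bound all the norms $\|h_i^\ell\|$. We may take $C_h=r^{1/4}\Lambda^L$ by \eqref{eq:growth}, and $C_h=\sqrt d$ for the clipped ReLU. Consider two parameter settings for which $|\eta-\eta'|$, $\|U-U'\|_F/C_U$ and all $\|V^\ell-V'^\ell\|$ are at most $\Delta$. Let $\Delta_\ell=\|h^\ell-h'^\ell\|_*$, so $\Delta_0=0$. Write $g_j=Uh_j^{\ell-1}$ for the messages, $e$ for the attention matrix of layer $\ell$, and $S_0=D^{-1/2}WD^{-1/2}$. Then $\|g-g'\|_*\le C_U(\Delta_{\ell-1}+C_h\Delta)$, and the pre-activations differ by
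\[
A^\ell(g-g')+(\eta-\eta')(e-S_0)g'+\eta'(e-e')g'.
\]
In the norm $\|\cdot\|_*$, the first two terms together are at most $\Lambda(\Delta_{\ell-1}+3C_h\Delta)$.

For the third term, corresponding logits differ by at most $\sqrt2\Lambda(\Delta_{\ell-1}+2C_h\Delta)$. The softmax is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$: its derivative in a direction $u$ has $\ell_1$ norm equal to a mean absolute deviation of the entries of $u$, which is at most $\|u\|_\infty$. So the third term is at most $\sqrt2C_h\Lambda(\Delta_{\ell-1}+2C_h\Delta)$, and it vanishes if all attention vectors are zero. Hence
\[
\Delta_\ell\le\Lambda'(\Delta_{\ell-1}+3C_h\Delta),\qquad
\Lambda'=\begin{cases}\Lambda&\text{for }\cH^\gamma_\eta[U],\\ \Lambda(1+2C_h)&\text{for }\cH^\gamma_{\eta,U,V}.\end{cases}
\]
The loss is therefore Lipschitz in the parameters with constant $3r^{1/4}C_hL\Lambda'^L/\gamma$.

Recall that $L\ge C\log(r/\gamma)$. For $\cH^\gamma_\eta[U]$ there is one parameter, and the logarithm of this constant is $O(L\log\Lambda)$. For $\cH^\gamma_{\eta,U,V}$ there are $1+d^2+2dL$ parameters. The logarithm is then $O(L\log r)$ for the clipped ReLU and $O(L^2\log r)$ for the ReLU. Lemma~\ref{lem:tools}(c) gives all the upper bounds.

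\paragraph{Lower Bound.}
The Rademacher lower bounds follow from Lemmas~\ref{lem:shatter} and~\ref{lem:tools}(a). In Theorem~\ref{thm:full} we use that $B=\Theta(L\log r)$ when $C_U\in[1/2,1]$.

It remains to treat arbitrary tuning methods. Use the construction for Lemma~\ref{lem:shatter}(a), and write $X_{j,y}$ for its instances, where $(j,y)\in\cJ\times\{\pm1\}$. For $\eta\in[0,1]$, let $\xi(\eta)=1/(\eta+(1-\eta)\sqrt r)$, and let $c_\eta(j)$ be the sign of $\tri(3^j\xi(\eta))$, with ties broken arbitrarily. The second case of \eqref{eq:loss} holds for every $\eta\in[0,1]$, because for this probe the restriction to $[1/3,2/3]$ was needed only to bound the gain of the amplifier. Hence
\[
H_\eta(X_{j,y})\ge\tfrac15+\tfrac45\,\mathbb I[c_\eta(j)\ne y].
\]
By Step~7, every classifier on $\cJ$ equals $c_\eta$ for some $\eta$ at which this is an equality for all $(j,y)$.

So for any distribution of $(j,y)$, an $\eps$-optimal $\eta$ yields a classifier on $\cJ$ whose error is within $5\eps/4$ of the best. Agnostic learning of a class of VC dimension $N$ to accuracy $\eps'<1/64$, with failure probability below $1/64$, needs $\Omega(N/\eps'^2)$ examples \citep[Theorem 5.2]{ab}. Here $N=|\cJ|=\Omega(L\log\Lambda)$, which completes the proof. \qed

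\subsection{Proof of Proposition~\ref{prop:geo}}

With uniform attention the coefficient is $d_i^{-1}(d_i/d_j)^{(1-\eta)/2}$. Put $g_i^\ell=d_i^{-(1-\eta)/2}h_i^\ell$. By homogeneity of the ReLU,
\[
g_i^\ell=\sigma\Big(\frac1{d_i}\sum_{j\in\mathcal N_i}Ug_j^{\ell-1}\Big).
\]
This map does not involve $\eta$, fixes $0$, and is $1$-Lipschitz in the norm $\max_i\|g_i\|$. The input $g^0$ has norm at most $1$ and is $(\frac12\log r)$-Lipschitz in $\eta$, so the same is true of $g^L$. Thus $h_i^L=d_i^{(1-\eta)/2}g_i^L$ is $(\sqrt r\log r)$-Lipschitz in $\eta$ at every depth. Lemma~\ref{lem:tools}(c) gives the claim. \qed

\end{document}
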